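\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{The Cram\'er--Rao bound for the high, low and close of a random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meilijson (2008) improved the Garman--Klass variance estimator to
efficiency $7.7322$ and evaluated the Cram\'er--Rao ceiling for Brownian
Motion numerically as $8.471$. He also simulated time windows made of $N$
heavy-tailed increments, for which no ceiling was given. This paper
studies that ceiling for symmetric increments whose law is known up to
scale. Under a weighted moment condition on the score of one increment,
the Fisher information in the high, low and close is bounded uniformly in
$N$. For scale mixtures of normal laws, which include all Student laws,
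the bound is an absolute constant. If the increments satisfy the condition
and are attracted to a normal or stable law, the information converges to
that of the limiting process. For Student increments with at least two
degrees of freedom, the ceiling therefore tends to the Brownian one.

Some smoothness is indispensable. For uniform increments and each fixed
$N$, there are unbiased estimators based on $n$ windows whose variance is
$O(n^{-2})$, so that efficiency has no ceiling at all.

\medskip
\noindent{\bf Keywords and phrases:} Garman--Klass, random walk, Fisher
information, heavy tails, invariance principle.

\noindent{\bf MSC2020:} 62F10, 62B10, 60G50, 62P05
\end{abstract}

\section{Introduction}

The high and the low of a time window say much more about volatility than
its return does. For driftless Brownian Motion, the estimator of Garman \&
Klass (1980) has efficiency $7.4$ relative to the squared return.
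Meilijson (2008) reached $7.7322$ by flipping the paths that end below
their start. He also found the Cram\'er--Rao bound on the variance per
window to be $0.2361\sigma^4$, or efficiency $8.471$. Little is left to
gain in the Brownian model.

Section 3 of that paper turns to random walks with $N$ increments per
window, and there the picture is incomplete. For $N=50$ Student increments,
the best fitted quadratic estimators have empirical variance $0.7630$ with
three degrees of freedom and $2.1972$ with two. No lower bound accompanies
these figures. The information in the whole path grows linearly in $N$,
and Donsker's theorem bounds the information in the extremes only from
below. What is needed is a bound from above.

\medskip
\noindent{\bf The model and its Fisher information}.
Let $X,X_1,X_2,\dots$ be i.i.d.\ with a symmetric density $f$, let
$W_j=X_1+\dots+X_j$, and put
\[
Z_N=(c,h,l)=\Big(W_N,\ \max_{0\le j\le N}W_j,\ \min_{0\le j\le N}W_j\Big),
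\qquad w=h-l .
\]
Call $Z_N$ the {\em candle} of the window. The data are $n$ independent
copies of $\sigma Z_N$, with $f$ and $N$ known.

The law of $Z_N$ has singular parts, such as the one on $\{h=0\}$, so it is
convenient to define information variationally, as in Huber (1981). Write
$D\phi(z)=z\cdot\nabla\phi(z)$. A random vector $Z\neq0$ has {\em score}
$\xi$ if $E[\xi(Z)^2]<\infty$ and
\begin{equation}\label{score}
E[D\phi(Z)]=E[\phi(Z)\xi(Z)]\qquad\mbox{for all }\phi\in C^1_c(\mathbb R^3).
\end{equation}
Its information about $\log\sigma$ is
\begin{equation}\label{info}
I(Z)=E[\xi(Z)^2]=\sup_{\phi\in C^1_c}\frac{(E[D\phi(Z)])^2}{E[\phi(Z)^2]},
\end{equation}
and is infinite if there is no score. This is the usual Fisher
information: $Z/|Z|$ is ancillary, and given $Z/|Z|$ the family is a
location family for $\log|Z|$.

Put $I_N=I(Z_N)$. By the Cram\'er--Rao inequality, every unbiased estimator
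of $\sigma^2$ with locally bounded variance satisfies, for every $n$,
\begin{equation}\label{CR}
n\,\mbox{Var}(\hat\sigma^2)\ \ge\ 4\sigma^4/I_N .
\end{equation}
On the Garman--Klass scale, the ceiling on efficiency is $I_N/2$. The bound
is sharp for large samples. A consistent solution of the moment equation
based on $\phi$ has asymptotic variance
$4\sigma^4\mbox{Var}(\phi)/(E[D\phi])^2$ per window, and by (\ref{info})
this can be brought arbitrarily close to $4\sigma^4/I_N$.

\medskip
\noindent{\bf A ceiling that does not depend on the number of increments}.
Put $d(x)=E[\min(1,X^2/x^2)]$. Say that $f$ is {\em regular}, with
constants $p>2$ and $K$, if it is locally absolutely continuous away from
$0$ and its score $\psi(x)=-1-xf'(x)/f(x)$ satisfies
\begin{equation}\label{reg}
E\big[(1+|\psi(X)|)^p\min(1,X^2/x^2)\big]\le K^p\,d(x)
\qquad\mbox{for all }x>0 .
\end{equation}
This condition is scale invariant and requires no moments of $X$. It holds
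if $\psi$ is bounded, and also if $E[(1+X^2)(1+|\psi(X)|)^p]<\infty$ (see
Section~\ref{examples}).

\begin{theorem}\label{bounded}
If $f$ is symmetric and regular, then $I_N\le C_pK^2$ for every $N$, where
$C_p$ depends only on $p$. In particular, $I_N$ is bounded by one absolute
constant over all $N$ and all scale mixtures of centered normal densities.
\end{theorem}

The constant is not evaluated here. The next result gives the exact value
in the limit.

\medskip
\noindent{\bf The limiting ceiling}.
For $0<\alpha\le2$ let $Y$ be a symmetric $\alpha$-stable L\'evy process,
and let $I^{(\alpha)}$ be the information in its candle over $[0,1]$. The
case $\alpha=2$ is Brownian Motion, for which Meilijson's numerical value
is $4/I^{(2)}\approx0.2361$.

\begin{theorem}\label{limit}
Let $f$ be symmetric and regular, and suppose that $W_N/b_N$ converges in
distribution to $Y_1$ for some constants $b_N>0$. Then $I^{(\alpha)}$ is
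finite and $I_N\to I^{(\alpha)}$.
\end{theorem}

For normal and double exponential increments, and for Student increments
with $df\ge2$, the best large-sample variance per window thus tends to the
Brownian value as $N\to\infty$. This includes $df=2$, where the increments
have infinite variance. For $df<2$ it tends to $4\sigma^4/I^{(df)}>0$.

\medskip
\noindent{\bf No ceiling for uniform increments}.
The remaining law in Meilijson's simulations is the uniform, for which
flipping was reported to gain as little as for Brownian Motion. Outside the
class of quadratic estimators the gain is unbounded.

\begin{theorem}\label{rough}
{\em (a)} If $f$ is symmetric and bounded, and has no version that is
continuous on $(0,\infty)$, then $I_N=\infty$ for every $N$.

{\em (b)} Let $X$ be uniform on $[-1,1]$ and fix $N$. For all sufficiently
large $n$ there is an unbiased estimator of $\sigma^2$, based on $n$
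candles, with variance at most $C_N\sigma^4/n^2$.
\end{theorem}

The close of three or more uniform increments has finite information.
Summation smooths a discontinuity away, but the high retains it however
long the window is. Densities covered by neither (\ref{reg}) nor part (a),
such as the triangular, are not settled here.

\medskip
\noindent{\bf Earlier work}.
Saichev, Sornette \& Filimonov (2009) found the best homogeneous unbiased
estimator from one Brownian window, with variance $0.2583\sigma^4$.
Bollerslev, Li \& Li (2024) derived optimal range-based estimators of spot
volatility through a coupling with Brownian Motion. In both papers the
optimization is carried out in the Brownian experiment.

For the close alone, convergence of the Fisher information for location
was proved by Johnson \& Barron (2004) and by Bobkov, Chistyakov \& G\"otze
(2014a, 2014b), the latter covering stable limits as well. Duval \&
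Hoffmann (2011) followed the information in the increments of a Bernoulli
compound Poisson process into the diffusive regime. For the maximum,
Bobkov, Chistyakov \& K\"osters (2015) proved convergence in relative
entropy. Convergence in total variation for functionals of random walks is
treated by Davydov, Lifshits \& Smorodina (1998). Neither of these two
modes of convergence bounds Fisher information from above. We know of no
earlier bound, uniform in $N$, for the information in the extremes.

The proof rests on integration by parts. Weighting a jump by its square is
a device from the calculus of variations for jump processes begun by Bismut
(1983). Speeding up a perturbation near a boundary, so that it is complete
by the exit time, is an idea of Thalmaier \& Wang (1998). Gobet \&
Kohatsu-Higa (2003) integrated by parts for the extremes of diffusions.
Projecting the scores of independent blocks is standard in the work on sums
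cited above.

\section{Derivation}

Throughout this section $f$ is symmetric and regular. Positive constants
$C$ and $\gamma$ may change from line to line. They depend only on $p$,
except in Section~\ref{scores}, where they may depend on $Y$ too. Put
$q=(p+2)/2$, so that $2<q<p$.

The dilation of a path is expensive, because it changes every increment.
But the candle only sees the path at four times: the two ends and the two
extremes. We construct a cheap perturbation that agrees with the dilation
at these four times.

\subsection{Preliminaries}

If $g$ is Lipschitz and $g(0)=0$, then
\begin{equation}\label{ibp}
E[g'(X)]=E\big[g(X)(1+\psi(X))/X\big].
\end{equation}
Indeed, letting $x\to0$ in (\ref{reg}) gives $E[(1+|\psi|)^p]\le K^p$. So
$(gf)'$ is integrable on each half-line, and $gf$ has limits at its ends.
These limits vanish because $gf/x$ is integrable.

Apply (\ref{ibp}) to $X_j\phi(Z_N)$ as a function of $X_j$, and sum over
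$j$. This shows that $Z_N$ has the score
\begin{equation}\label{proj}
\xi_N(Z_N)=E\Big[\sum_{j=1}^N\psi(X_j)\ \Big|\ Z_N\Big].
\end{equation}

We use two classical facts. By Sparre Andersen's theorem (Feller (1971),
Chapter XII), a walk with continuous symmetric increments stays negative
for $k$ steps with probability
$s_k=\binom{2k}{k}4^{-k}\le k^{-1/2}$. By the inequality of Esseen (1968),
$W_t$ falls in a given interval of length $x$ with probability at most
$C\big(tE[\min(1,(X_1-X_2)^2/x^2)]\big)^{-1/2}$. By symmetry, the last
expectation is at least $d(x)/2$.

\begin{lemma}\label{walk}
For $\eps>0$ let $\tau=\min\{j:|W_j|>40\eps\}$. Then
\[
P(\tau>j)\le2e^{-\gamma jd(\eps)},\qquad
P(h\le40\eps)\le C\,(Nd(\eps))^{-1/2}.
\]
The second bound also holds for $-l$, $h-c$ and $c-l$.
\end{lemma}

\noindent{\bf Proof}. By Esseen's inequality there is an integer
$t\le C/d(\eps)$ with $P(|W_t|\le80\eps)\le1/2$. Hence
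$P(\tau>j)\le2^{-\lfloor j/t\rfloor}$.

The walk $W_t,W_{2t},\dots$ stays negative for $\lfloor N/t\rfloor+1$ steps
if $W_t<-40\eps$ and the partial sums of the next $N$ increments do not
exceed $40\eps$. So
$\frac14P(h\le40\eps)\le s_{\lfloor N/t\rfloor+1}\le(t/N)^{1/2}$. The four
variables have the same law, by flipping and time reversal. \done

\subsection{Three basic moves}

For a sequence $k=(k_0,\dots,k_N)$, which may depend on the increments, and
a Lipschitz function $\Phi$ of the increments, put
\[
\nabla_k\Phi=\sum_{j=1}^N(k_j-k_{j-1})\frac{\partial\Phi}{\partial X_j}.
\]
This is the derivative of $\Phi$ when each $W_j$ moves at speed $k_j-k_0$.

Take an interval $J=(a-\eps,a+\eps)$ with $|a|\le40\eps$, and let
\[
r(s)=(\eps^2-(s-a)^2)_+/(2\eps).
\]
This function is $1$-Lipschitz and vanishes off $J$. Given a target
function $y$ and a starting value $k_0$, define for $j\le\tau$
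\begin{equation}\label{rec}
k_j=k_{j-1}+\beta_j\,\big(y(W_j)-k_{j-1}\big),\qquad
\beta_j=\min\Big(1,\frac{\lambda X_j^2}{r(W_{j-1})^2}\Big),
\end{equation}
and keep $k$ constant after $\tau$. Here $\beta_j=1$ if $r(W_{j-1})=0$, and
$\lambda\ge4$ is a constant. If $W_j\notin J$ then $|X_j|\ge r(W_{j-1})$, so
that $\beta_j=1$. Therefore
\begin{equation}\label{pin}
k_j=y(W_j)\qquad\mbox{whenever } 1\le j\le\tau\mbox{ and }W_j\notin J .
\end{equation}

Fix a smooth nondecreasing $y_0$, equal to $0$ on $(-\infty,-1/2]$ and to
$1$ on $[1/2,\infty)$. There are three kinds of {\em moves at scale}
$\eps$, all with values in $[0,1]$.
\begin{itemize}
\item A {\em crossing move} has $0\notin J$, target
$y(s)=y_J(s)=y_0((s-a)/\eps)$, and $k_0=y_J(0)$. It lifts the part of the
path above $J$ relative to the part below $J$.
\item The {\em opening move} has $a=0$, $y\equiv0$ and $k_0=1$. It is zero
from the first exit from $(-\eps,\eps)$ onwards.
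\item The {\em closing move} is $k_j=k'_{N-j}$, where $k'$ is the opening
move of the reversed walk $W_{N-j}-W_N$.
\end{itemize}

For $b\in\{2,p\}$ put
\[
e_b(\eps)=E\big[(1+|\psi(X)|)^b\min(X^2/\eps^2,\eps^2/X^2)\big],\qquad
T(\eps)=\min(N,1/d(\eps)).
\]

\begin{lemma}\label{cost}
There is $\lambda=\lambda(p)$ such that each move $k$ at scale $\eps$ has a
random variable $M$ with $\eps E[\nabla_k\Phi]=E[\Phi M]$ for all bounded
Lipschitz $\Phi$, and
\[
E|M|^p\le C\big[(T(\eps)e_2(\eps))^{p/2}+T(\eps)e_p(\eps)\big].
\]
\end{lemma}

Lemma~\ref{cost} is proved in the Appendix.

From now on $\eps$ ranges over the integer powers of $2$, and $a$ over
$\eps\mathbb Z$. There are then boundedly many moves at each scale. Sort
the moves into groups: ${\cal G}_0$ has those with $Nd(\eps)\le1$, and
${\cal G}_i$, for $i\ge1$, those with $2^{i-1}<Nd(\eps)\le2^i$. Summing
geometric series gives
\[
\sum_{\eps\ge x}\min(X^2/\eps^2,\eps^2/X^2)\le3\min(1,X^2/x^2).
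\]
By Jensen's inequality, (\ref{reg}) also holds with exponent $2$. Since $d$
is nonincreasing, the sum of $e_b(\eps)$ over the scales of ${\cal G}_i$ is
at most $3K^b2^i/N$. At these scales $T(\eps)\le2N2^{-i}$. Hence
\begin{equation}\label{group}
\sum_{k\in{\cal G}_i}E|M_k|^p\le CK^p\qquad\mbox{for every }i\ge0 .
\end{equation}

\subsection{The dilation as a sum of moves: proof of Theorem \ref{bounded}}
\label{dilation}

We attach to each move $k$ a coefficient $F_k$, a function on the convex
cone of possible candles. For $J=(a-\eps,a+\eps)$ let
\[
\omega_J=\big(\min\{h-a,\ a-l,\ |a|,\ |c-a|,\ 40\eps-w\}-\eps\big)_+ .
\]
If $\omega_J>0$, then $J\subset(l,h)$, neither $0$ nor $c$ lies in $J$, and
$2\eps<w<40\eps$. In particular $\tau>N$, and boundedly many $\omega_J$ are
positive at any candle.

The points $0$ and $c$ cut $[l,h]$ into three intervals, one of which has
length at least $w/3$. Choose $\eps$ with $18\eps\le w<36\eps$, and
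$a\in\eps\mathbb Z$ inside that interval, at distance at least $2\eps$ from
its ends. Then $\omega_J\ge\eps$. So $\sum_J\omega_J\ge w/36$. The crossing
move of $J$ gets the coefficient
\[
F_J=w\,\omega_J\Big/\sum_{J'}\omega_{J'},
\qquad\mbox{so that}\qquad\sum_JF_J=w .
\]

For $s\in\{0,c\}$ put
\[
\delta(s)=\min(h-s,s-l),\qquad G(s)=s-l-\sum_JF_J\,y_J(s).
\]
If $F_J>0$, then $l+wy_J(s)$ is the extreme on the same side of $J$ as $s$,
and the other extreme is at distance at least $2\eps\ge w/20$ from $s$.
Hence $|G(s)|\le20\,\delta(s)$.

Fix a Lipschitz $\eta\ge0$, supported in $[1,4]$, with
$\sum_\eps\eta(x/\eps)=1$ for $x>0$. The opening move at scale $\eps$ gets
the coefficient $G(0)\eta(\delta(0)/\eps)$, and the closing move gets
$G(c)\eta(\delta(c)/\eps)$. These sum over $\eps$ to $G(0)$ and $G(c)$,
also when $\delta$ vanishes.

The construction has three properties.
\begin{enumerate}
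\item[(i)] A coefficient at scale $\eps$ is bounded by $C\eps$ and has
Lipschitz constant at most $C$.
\item[(ii)] At most $C$ coefficients are nonzero at any candle.
\item[(iii)] If a coefficient at scale $\eps$ is nonzero, then one of $h$,
$-l$, $h-c$, $c-l$ is at most $40\eps$.
\end{enumerate}

Consider $\kappa_j=l+\sum_kF_k(Z_N)\,k_j$. The times of the maximum and of
the minimum are almost surely unique. An opening move with nonzero
coefficient equals $1$ at time $0$, and vanishes at both of these times and
at time $N$. A closing move behaves in the same way with $0$ and $N$
interchanged. Together with (\ref{pin}), this gives $\kappa_0=0$,
$\kappa_N=c$, and $\kappa=h$ and $\kappa=l$ at the times of the maximum and
the minimum. Therefore, almost surely,
\[
D\phi(Z_N)=\sum_kF_k(Z_N)\,\nabla_k[\phi(Z_N)].
\]

Apply Lemma~\ref{cost} to $\Phi=F_k(Z_N)\phi(Z_N)$ and sum over the moves.
Writing $\eps_k$ for the scale of $k$, we get
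\begin{equation}\label{Xi}
E[D\phi(Z_N)]=E[\phi(Z_N)\,\Xi],\qquad
\Xi=\sum_k\Big(\frac{F_k(Z_N)}{\eps_k}M_k-\nabla_k[F_k(Z_N)]\Big).
\end{equation}
The following estimate justifies the summation. The gradient of a Lipschitz
function vanishes almost everywhere on its zero set. So by (i), the term of
$k$ in $\Xi$ is at most $C(1+|M_k|)1\{F_k\ne0\}$ in absolute value. By
(ii), (iii) and Lemma~\ref{walk}, applied for $i\ge1$ at the largest scale
of the group,
\[
\sum_{k\in{\cal G}_i}P(F_k\neq0)\le C2^{-i/2}.
\]
Now (ii), H\"older's inequality and (\ref{group}) give
\begin{align*}
E|\Xi|^q&\le C+C\sum_{i\ge0}\sum_{k\in{\cal G}_i}E\big[|M_k|^q;F_k\ne0\big]\\
&\le C+C\sum_{i\ge0}(K^p)^{q/p}\,(2^{-i/2})^{1-q/p}\ \le\ CK^q .
\end{align*}
By (\ref{Xi}), $\xi_N(Z_N)=E[\Xi\,|\,Z_N]$. Hence
\begin{equation}\label{Lq}
\big(E|\xi_N(Z_N)|^q\big)^{1/q}\le CK\qquad\mbox{for every }N .
\end{equation}
This proves the first assertion of Theorem~\ref{bounded}. The second
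follows from Lemma~\ref{mixtures} below. \done

\subsection{Convergence of the candles in total variation}

Assume the hypotheses of Theorem~\ref{limit}. Let $\pi_N$ be the law of
$Z_N/b_N$, and $\pi$ the law of the candle of $Y$ over $[0,1]$. By the
functional limit theorem of Skorokhod (1957), $\pi_N\to\pi$ weakly. The
measure $\pi$ is carried by the open cone
$O=\{l<\min(0,c),\ h>\max(0,c)\}$, because $Y$ and its time reversal enter
both half-lines immediately.

\begin{lemma}\label{TV}
The law $\pi$ is absolutely continuous, and $\pi_N\to\pi$ in total
variation.
\end{lemma}

\noindent{\bf Proof}. Use the moves of the walk $W_j/b_N$, whose increments
are regular with the same $p$ and $K$. Every point of $O$ lies in a ball
$U\subset O$ on which some fixed $\omega_J$ is positive, and on which
$\delta(0)$ and $\delta(c)$ exceed some fixed scale $\eps'$.

On $U$, the opening and closing moves at scale $\eps'$ displace $(c,h,l)$
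in the directions $-(1,1,1)$ and $(1,0,0)$. The crossing move of $J$
displaces it in a third constant direction, which is independent of these
two because it changes $w$. For each of the three directions $v$,
Lemma~\ref{cost} and (\ref{group}) give
\[
\Big|\int\partial_v\phi\,d\pi_N\Big|\le C_UK\sup|\phi|,
\qquad\phi\in C^1_c(U).
\]
So the $\pi_N$ have densities on $U$ of uniformly bounded variation. These
form a relatively compact set in $L^1(U)$, and weak convergence identifies
every limit point as a density of $\pi$ on $U$. Since $\pi(O)=1$, the lemma
follows. \done

\subsection{Convergence of the scores: proof of Theorem \ref{limit}}
\label{scores}

It remains to rule out scores that oscillate faster and faster as $N$
grows. We cut the window into blocks and show that the score of each block
is smoothed by the other blocks, except on a rare event.

Cut $[0,1]$ into $m\ge3$ equal blocks. Let $z_i=(c_i,h_i,l_i)$ be the
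candle of $Y$ over block $i$, measured from its own open, and let $w_i$ be
its range. The $z_i$ are independent, with a common absolutely continuous
law $\pi^*$. The whole candle is a function $\Gamma(z_1,\dots,z_m)$:
\[
c=\sum_ic_i,\qquad h=\max_i(c_1+\dots+c_{i-1}+h_i),\qquad
l=\min_i(c_1+\dots+c_{i-1}+l_i).
\]
Ties have probability zero. For $1<i<m$ let $B_i$ be the event that both
extremes occur in block $i$. For $i=1$ and $i=m$ let $B_i$ be the event
that at least one does.

\begin{lemma}\label{blocks}
{\em (a)} Given $z_i$, the law of $\Gamma$ restricted to the complement of
$B_i$ is absolutely continuous.

{\em (b)} $\sum_{i=1}^mP(B_i)^{1-1/q}\to0$ as $m\to\infty$.
\end{lemma}

\noindent{\bf Proof}. (a) On the set where the maximum is in block $j$ and
the minimum in block $j'$, the map $\Gamma$ is linear. It suffices to check
that it has rank $3$ in the variables other than $z_i$. If $j\ne i$ and
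$j'\ne i$, use $h_j$, $l_{j'}$ and the close of any block other than $i$.
If $j=i\ne j'$ and $1<i<m$, use $c_1$, $l_{j'}$ and $c_m$. The case
$j'=i\ne j$ is symmetric.

(b) The times of the extremes follow the arcsine law, so $P(B_1)$ and
$P(B_m)$ tend to $0$. For the other blocks we use three standard bounds
(Bertoin (1996), Chapter VIII). If $R_t$ is the range of $Y$ over $[0,t]$,
\[
P\Big(\sup_{s\le t}Y_s\le x\Big)\le C\sqrt{x^\alpha/t},\quad
P(R_t>x)\le Ctx^{-\alpha},\quad P(R_1\le x)\le Ce^{-\gamma x^{-\alpha}}.
\]
Let $\delta_i=\min(h_i,-l_i)$ and $\delta_i'=\min(h_i-c_i,c_i-l_i)$. On
$B_i$, the path before block $i$, read backwards, avoids a barrier at
distance $\delta_i$. The path after the block avoids one at distance
$\delta'_i$. By time reversal, $(\delta_i,w_i)$ and $(\delta'_i,w_i)$ have
the same law. The first bound and the Cauchy--Schwarz inequality give
\[
P(B_i,\ w_i>x)\le\frac{Cm}{\sqrt{(i-1)(m-i)}}\,
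E\big[\min(1,\delta_i^\alpha);\ w_i>x\big].
\]

If $\delta_i>s$, both extremes of the block occur at or after its first
exit from $[-s,s]$. By the strong Markov property,
$P(\delta_i>s,\ w_i>x)\le P(w_i>s)P(w_i>x)$. This is a form of the
lightening of tails that Meilijson used to explain his simulations. With
the second bound it yields
\[
E\big[\min(1,\delta_i^\alpha);\ w_i>x\big]
\le E[\min(1,w_i^\alpha)]\,P(w_i>x)\le Cx^{-\alpha}m^{-2}\log m .
\]
The events $B_i$ with $1<i<m$ are disjoint, and $w_i=R_1$ on $B_i$. Hence
\[
\sum_{1<i<m}P(B_i)\le Ce^{-\gamma x^{-\alpha}}+Cx^{-\alpha}m^{-1}\log m .
\]
For $x^{-\alpha}=\gamma^{-1}\log m$ this is at most $Cm^{-1}\log^2m$. By
H\"older's inequality,
\[
\sum_{1<i<m}P(B_i)^{1-1/q}\le m^{1/q}\,(Cm^{-1}\log^2m)^{1-1/q},
\]
which tends to $0$ because $q>2$. \done

Regard $\xi_N$ as a function of the rescaled candle, and let
$\nu_N=\xi_N\pi_N$. We claim that these signed measures are relatively
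compact in total variation.

Cut the $N$ increments into $m$ consecutive blocks whose lengths differ by
at most one. Let $\pi_N^i$ and $\xi^i_N$ be the law and the score of the
candle of block $i$, divided by $b_N$. The sequence $b_N$ is regularly
varying with index $1/\alpha$, so Lemma~\ref{TV} gives $\pi^i_N\to\pi^*$ in
total variation. Conditioning (\ref{proj}) first on all the block candles,
we obtain
\[
\nu_N(\cdot)=\sum_{i=1}^m\int1\{\Gamma\in\cdot\}\,\xi_N^i(z_i)\,
\pi^1_N(dz_1)\cdots\pi^m_N(dz_m).
\]
Make three changes on the right, and measure their cost in total variation.
\begin{enumerate}
\item Truncate each $\xi^i_N$ at $\pm R$, and call the result $g_N^i$. By
(\ref{Lq}) this costs at most $CmK^qR^{1-q}$.
\item Replace every $\pi_N^j$ by $\pi^*$. For fixed $m$ and $R$ this costs
$o(1)$.
\item Remove $B_i$ from the $i$th integral. The norm of $g^i_N$ in
$L^q(\pi^*)$ is at most $CK+o(1)$, so this costs at most
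$(CK+o(1))\sum_iP(B_i)^{1-1/q}$.
\end{enumerate}
By Lemma~\ref{blocks}(b), the upper limit of the total cost can be made
arbitrarily small, by choosing first $m$ and then $R$.

By Lemma~\ref{blocks}(a), what remains of the $i$th term has a density
\[
z'\longmapsto\int g^i_N(z)\,t_i(z,z')\,\pi^*(dz),
\]
where $t_i\ge0$ is integrable with respect to $\pi^*(dz)\,dz'$ and does not
depend on $N$. Every subsequence of $g^i_N$ has a further subsequence that
converges weak-$*$ in $L^\infty(\pi^*)$. Along it, these densities converge
for almost every $z'$. They are dominated by
$R\int t_i(z,z')\pi^*(dz)$, so they converge in $L^1$. Thus $(\nu_N)$ is
totally bounded, which proves the claim.

Let $\nu$ be a limit point. For $\phi\in C^1_c$,
\[
\int\phi\,d\nu=\lim\int D\phi\,d\pi_N=\int D\phi\,d\pi,\qquad
\Big|\int\phi\,d\nu\Big|\le CK\Big(\int\phi^2d\pi\Big)^{1/2}.
\]
So $\pi$ has a score $\xi$, and $\nu=\xi\pi$. It follows that
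$\xi_N\pi_N\to\xi\pi$ in total variation. Since also $\pi_N\to\pi$ in total
variation, $\xi_N\to\xi$ in $\pi$-probability, and the law of $\xi_N$ under
$\pi_N$ converges weakly to that of $\xi$ under $\pi$. By (\ref{Lq}) the
second moments converge. This proves Theorem~\ref{limit}. \done

\section{Heavy tailed and uniform increments}\label{examples}

\subsection{Student increments and other normal mixtures}

For $t>0$,
\begin{equation}\label{sandwich}
\min(1,t)\min(1,x^2)\le\min(1,tx^2)\le\min(1,t)(1+x^2).
\end{equation}
So (\ref{reg}) holds whenever $E[(1+X^2)(1+|\psi(X)|)^p]<\infty$. The same
inequality handles mixtures, whatever their tails.

\begin{lemma}\label{mixtures}
Let $X=VG$, where $G$ is standard normal and $V>0$ is independent of $G$.
Then the density of $X$ is regular, with $p=4$ and an absolute constant
$K$.
\end{lemma}

\noindent{\bf Proof}. The density is smooth away from $0$, and
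$\psi(X)=E[G^2-1\,|\,X]$. Thus $(1+|\psi(X)|)^4\le E[(2+G^2)^4\,|\,X]$.
Condition on $V$ and apply (\ref{sandwich}) to $G$, with $t=V^2/x^2$. This
gives (\ref{reg}) with $K^4=E[(2+G^2)^5]/E[\min(1,G^2)]$. \done

Student, double exponential and normal laws are all of this form. The last
two, and Student laws with $df\ge2$, are attracted to the normal law. A
Student law with $df<2$ is attracted to the stable law of index $df$.
Theorem~\ref{bounded} therefore gives one positive lower bound in
(\ref{CR}) for all the models in Table 1 of Meilijson (2008), and for all
other values of $df$ and $N$. Theorem~\ref{limit} gives the limit of the
sharp bound along each row of that table.

\subsection{Discontinuous densities: proof of Theorem \ref{rough}}

(a) Split the path at the time $j$ of its maximum, and reverse the first
$j$ increments. On $(0,\infty)$ the high then has the density
\begin{equation}\label{hdens}
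f_h=s_{N-1}f+\sum_{j=2}^Ns_{N-j}f_j ,
\end{equation}
where $s_0=1$, and $f_j$ is the density of $W_j$ on the event
$\{W_1,\dots,W_j>0\}$. For $j\ge2$ and $x>0$ we have
$f_j(x)=(f_{j-1}*f)(x)$. This is continuous, being the convolution of an
integrable function with a bounded one.

Suppose that $Z_N$ has a score. Insert cutoffs $\zeta(z/R)$ in
(\ref{score}) and let $R\to\infty$. This extends (\ref{score}) to functions
of $h$ alone that lie in $C^1_c(0,\infty)$. So $xf_h(x)$ has the integrable
weak derivative $-E[\xi_N\,|\,h=x]f_h(x)$, and $f_h$ has a continuous
version on $(0,\infty)$. By (\ref{hdens}) so does $f$, a contradiction.

\medskip
(b) Constants now depend on $N$. Let $P_\theta$ be the law of
$e^\theta Z_N$, and let $\rho(t)=\int\sqrt{dP_0\,dP_t}$, an even function
of $t$. We first show that
\begin{equation}\label{aff}
\rho(t)\le e^{-\gamma|t|}\qquad\mbox{for all }t .
\end{equation}
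As $t\downarrow0$, the event $A=\{1<h\le e^t\}$ has
$P_0(A)=(f_h(1+)+o(1))t$ and $P_t(A)=(f_h(1-)+o(1))t$. The two limits
differ by $s_{N-1}/2$, by (\ref{hdens}). So for small $t$,
\[
2(1-\rho(t))\ge\big(\sqrt{P_t(A)}-\sqrt{P_0(A)}\big)^2\ge\gamma t .
\]
For large $t$, the event $\{|c|\le N\}$ has probability $1$ under $P_0$ and
at most $Ne^{-t}$ under $P_t$, so $\rho(t)\le\sqrt Ne^{-t/2}$. In between,
$\rho$ is continuous and less than $1$. This proves (\ref{aff}).

Use the range $w$ of the first observed window to form the grid
$\log w+\mathbb Z/n$. Let $\hat\theta$ be the smallest point of this grid
that maximizes the likelihood of the other $n-1$ windows. Let $\theta$ be
the true value of $\log\sigma$, and let $L_t$ be the likelihood ratio of
$\theta+t$ to $\theta$ for those windows. Then
$E\sqrt{L_t}=\rho(t)^{n-1}$. By (\ref{aff}) this is summable over the grid,
so the maximum is attained almost surely.

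For uniform increments, $P_{\theta+t}\ge e^{-Nt}P_\theta$ when $t\ge0$. The
grid has a point $\theta+t$ with $0\le t<1/n$, and at that point
$L_t\ge e^{-N}$. Hence, given the first window, every grid point
$\theta+t$ satisfies
\[
P(\hat\theta=\theta+t)\le P(L_t\ge e^{-N})\le e^{N/2}e^{-\gamma(n-1)|t|}.
\]
Summing over the grid gives $E[(e^{2(\hat\theta-\theta)}-1)^2]\le C/n^2$
for large $n$.

The construction commutes with rescaling, so the law of
$\hat\theta-\theta$ does not depend on $\theta$. Thus
$\mu_n=E[e^{2(\hat\theta-\theta)}]=1+O(1/n)$ is a known constant. The
estimator $e^{2\hat\theta}/\mu_n$ is unbiased and has the stated variance.
\done

By (\ref{info}), information is lower semicontinuous under weak
convergence. Adding a small independent normal variable to a uniform
increment therefore gives regular densities for which $I_N$, at any given
$N$, is arbitrarily large. So the dependence on $K$ in
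Theorem~\ref{bounded} cannot be removed, and the convergence in
Theorem~\ref{limit} is not uniform over regular densities.

\section{Appendix - proof of Lemma \ref{cost}}

By scaling take $\eps=1$, and write $d=d(1)$. The closing move is an
opening move for a walk with the same law, so only the recursion
(\ref{rec}) has to be treated. Put
\[
u_j=|y(W_j)-k_j|\,/\,r(W_j)^2 ,
\]
with $u_j=0$ if $W_j\notin J$. In that case the numerator vanishes too, for
$j\le\tau$. Note that $u_0\le4$.

In discussing step $j$, write $s=W_{j-1}$, $r=r(s)$ and $e=y(s)-k_{j-1}$.
For a value $x$ of $X_j$, write $\Delta(x)=y(s+x)-y(s)$, and write
$\beta(x)$ for $\beta_j$. Then
\[
k_j-k_{j-1}=g(X_j),\quad g=\beta\,(e+\Delta),\qquad
y(W_j)-k_j=\big((1-\beta)(e+\Delta)\big)(X_j).
\]

\medskip
\noindent{\bf The move stays close to its target}.
For this step let the recursion run on after $\tau$, which changes nothing
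on $\{\tau>j\}$. Write $u_j^{2p}=U(X_j)$. If $r=0$ then $U\equiv0$.
Otherwise $U$ vanishes unless $|x|<r/\sqrt\lambda\le r/2$. For such $x$ we
have $r(s+x)\ge r/2$ and
\[
U(x)=(1-\lambda x^2/r^2)^{2p}\,|e+\Delta(x)|^{2p}\,r(s+x)^{-4p}.
\]
In both cases $U(0)=u_{j-1}^{2p}$. We claim that for a suitable
$\lambda=\lambda(p)$,
\begin{equation}\label{drift}
\tfrac12\big(U(x)+U(-x)\big)\le U(0)+C\min(1,x^2).
\end{equation}

Suppose first that $3/4\le|s-a|<1$. Then $\Delta(x)=0$ for $|x|<r/2$. With
$z=x/r$,
\[
r(s\pm x)/r=1\mp(s-a)z-rz^2/2 .
\]
For $|z|\le1/2$, the average of the $(-4p)$th powers of these two numbers
is at most $1+C'z^2$, with $C'$ depending only on $p$. Choose
$\lambda=\max(4,C')$. Then $(1-\lambda z^2)_+^{2p}(1+C'z^2)\le1$, and
(\ref{drift}) holds without its last term.

If $|s-a|<3/4$, then $r\ge7/32$. In this case $U$ is twice continuously
differentiable, with $U$ and $|U''|$ bounded by a constant, and
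(\ref{drift}) follows from Taylor's formula.

Since $X_j$ is symmetric, (\ref{drift}) gives $E[u_j^{2p}]\le C(1+jd)$. Put
$v_j=(1+u_j)1\{\tau>j\}$. By the Cauchy--Schwarz inequality and
Lemma~\ref{walk}, $\|v_j\|_p\le Ce^{-\gamma jd}$. Therefore
\begin{equation}\label{vsum}
\sum_{j<N}\big(\|v_j\|_p^2+\|v_j\|_p^p\big)\le C\,T(1).
\end{equation}

\medskip
\noindent{\bf The cost of one step}.
The function $g$ is bounded and Lipschitz, and $g(0)=0$; recall that $e=0$
if $r=0$. We claim that on $\{\tau\ge j\}$, for almost every $x$,
\begin{equation}\label{gbound}
|g(x)/x|+|g'(x)|\le C(1+u_{j-1})\min(|x|,1/|x|).
\end{equation}
Note that $|x\beta'|\le2\beta$. The part $\beta e$ of $g$ contributes at
most $3\beta|e|/|x|$. This is at most $3\lambda u_{j-1}|x|$ and also at
most $3/|x|$.

For the part $\beta\Delta$, we have $|\Delta(x)|\le C\min(|x|,1)$ and
$|\Delta'|\le C$. Moreover $\Delta'(x)=0$ for $|x|>81$, because
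$|s-a|\le80$. So this part contributes at most $C\beta\min(1,1/|x|)$, which
suffices for $|x|\ge1/4$. For $|x|<1/4$, either $|s-a|\ge3/4$ and $\Delta$
vanishes, or $r\ge7/32$ and $\beta\le Cx^2$. This proves (\ref{gbound}).

\medskip
\noindent{\bf Integration by parts}.
Define $M=\sum_{j=1}^Nm_j$, where
\[
m_j=1\{\tau\ge j\}\Big(g(X_j)\frac{1+\psi(X_j)}{X_j}-g'(X_j)\Big).
\]
The function $g$ of step $j$ and the event $\{\tau\ge j\}$ depend only on
$X_1,\dots,X_{j-1}$. By (\ref{gbound}),
\[
|m_j|\le C\,v_{j-1}\,(1+|\psi(X_j)|)\min(|X_j|,1/|X_j|).
\]

Apply (\ref{ibp}) to $g\Phi$ as a function of $X_j$, with the other
increments fixed. This gives
$E[(k_j-k_{j-1})\,\partial\Phi/\partial X_j]=E[\Phi m_j]$, and hence
$E[\nabla_k\Phi]=E[\Phi M]$. Applied to $g$ alone, (\ref{ibp}) shows that
the $m_j$ are martingale differences. For $b\in\{2,p\}$ their conditional
moments given the past satisfy $E_{j-1}|m_j|^b\le Cv_{j-1}^be_b(1)$.

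The martingale form of Rosenthal's inequality (Burkholder (1973)) states
that
\[
E|M|^p\le C\,E\Big[\Big(\sum_jE_{j-1}[m_j^2]\Big)^{p/2}\Big]
+C\sum_jE|m_j|^p .
\]
By Minkowski's inequality in $L^{p/2}$ and (\ref{vsum}), the right side is
at most $C[(T(1)e_2(1))^{p/2}+T(1)e_p(1)]$. \done

\end{document}
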